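# Heuristics Suffice for Near-Optimal Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Neel, Roth and Wu showed how to learn privately with a non-private optimization oracle, and how to preserve privacy when that oracle is a certifiable heuristic that may fail adversarially. Both steps cost them polynomial factors in accuracy, and they asked whether these costs are necessary.

For every class $\mathcal Q$ with a separator set of size $m$, we give an oracle-efficient $(\varepsilon,\delta)$-private learner with error $\tilde O(\log|\mathcal Q|/\varepsilon n)$. This matches the exponential mechanism up to logarithmic factors, and the dependence on $m$ is only $\log^3 m$. We then strengthen their main theorem: any algorithm with a *constant* privacy parameter can be made robust to oracle failure using $O(\varepsilon/\delta)$ runs on subsamples of size $\Theta(\varepsilon n)$. Both quantities are optimal within a natural class of black-box reductions. The error of robust learning falls from $\tilde O(m^2/\sqrt{\varepsilon n})$ to $\tilde O(\sqrt{\log|\mathcal Q|/\varepsilon n})$. The error of robust synthetic data for all $2^d$ conjunctions falls from $\tilde O(d^{7/4}/(\varepsilon n)^{1/3})$ to $\tilde O(d/\sqrt{\varepsilon n})$.

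## 1 Introduction

If running time is ignored, private learning over a finite class $\mathcal Q$ has a simple solution. The exponential mechanism finds a hypothesis with excess empirical error $O(\log|\mathcal Q|/\varepsilon n)$ [MT07, KLNRS08]. To do so it samples from a Gibbs distribution on $\mathcal Q$. The tools that work well on hard instances in practice, such as integer programming solvers, do not sample. They optimize, and sometimes they give up.

How much accuracy must be sacrificed to use these tools? Neel, Roth and Wu [NRW18] divided the problem in two:

1. Given an exact optimization oracle, construct a private learner. Their algorithm RSPM does this for classes with a small separator set.
2. Keep the privacy guarantee when the oracle fails on inputs of an adversary's choice. Their main theorem, the analysis of a reduction called PRSMA, does this for heuristics that certify their answers.

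We give nearly optimal solutions to both parts.

### 1.1 Overview of Our Results

Let $\mathcal Q$ have a separator set of size $m$, and write $H=\ln|\mathcal Q|$, so that $H\le m$. The table lists error bounds with logarithmic factors omitted.

| Task | [NRW18] | This paper |
|---|---|---|
| Learning, exact oracle, $(\varepsilon,\delta)$-privacy | $m^2/\varepsilon n$ (see below) | $H/\varepsilon n$ |
| Learning, exact oracle, $\varepsilon$-privacy | $m^2/\varepsilon n$ | $\sqrt m\,H/\varepsilon n$ |
| Learning, robust privacy | $m^2/\sqrt{\varepsilon n}$ | $\sqrt{H/\varepsilon n}$ |
| Synthetic data for conjunctions, robust privacy | $d^{7/4}/(\varepsilon n)^{1/3}$ | $d/\sqrt{\varepsilon n}$ |

#### 1.1.1 Learning and Optimization

Our first algorithm, Report Localized Min, attains the error of the exponential mechanism up to logarithmic factors (Theorems 1 and 2). Neel, Roth and Wu asked whether error linear in $m$ is possible. Our bound is nearly linear in $H$, which can be much smaller than $m$.

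They also state a bound of $\tilde O(m^{3/2}/\varepsilon n)$ for a Gaussian version of RSPM. Appendix A shows that this version is not private at the stated noise level, and that raising the noise enough forces error $\Omega(m^2/n)$ for parities. Our algorithm avoids this obstacle by building its perturbation adaptively, over $O(\log^2 m)$ private steps.

#### 1.1.2 Robust Privacy

PRSMA takes a pure differentially private algorithm and runs it $\tilde O(1/\varepsilon\delta)$ times on about $\varepsilon n/\log(1/\delta)$ records, with privacy parameter about $1/\sqrt{\varepsilon n}$. Our reduction (Theorem 3) needs only a $(1,\delta)$-private algorithm. For constant failure probability, it makes $O(\lceil\varepsilon/\delta\rceil)$ runs on $\Theta(\varepsilon n)$ records. These are the privacy parameter and sample size that ordinary amplification by subsampling requires when nothing can fail.

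#### 1.1.3 Synthetic Data Generation

Suppose the dual class also has a separator set, of size $m_2$. We obtain robustly private synthetic data whose error is within a factor $\tilde O(m_2^{1/4})$ of private multiplicative weights [HR10] (Theorem 4). Robustness costs only logarithmic factors here.

#### 1.1.4 A Barrier Result

Consider reductions that run the given algorithm on subsamples of size $k$ and report one of its outputs, as both PRSMA and ours do. They need $\Omega(k/\delta n)$ runs, and with $\mathrm{poly}(\varepsilon/\delta)$ runs they must take $k=O(\varepsilon n)$ (Theorem 5). So of the three costs of PRSMA, the running time and the subsampling are necessary for such reductions, and the small privacy parameter is not.

### 1.2 Additional Related Work

Neel, Roth, Vietri and Wu [NRVW20] extend objective perturbation to separated discrete domains. Block and Shetty [BS25] analyze Gaussian perturbations under a general separation condition. Applied to a separator set, both give bounds polynomial in $m$.

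The closest algorithms to ours are the second algorithm of [NRVW20] and the public-data learner of Block, Bun, Desai, Shetty and Wu [BBDSW24]. Both average many perturbed minimizers and release the average with noise. We use the same step. What is new is feeding the released average back into the objective, and proving that this drives the average to a single hypothesis. For VC dimension $d$, the private sample sizes in [BBDSW24] are of order $d\varepsilon^{-3}\alpha^{-14}$ in general and quadratic in $d$ for their classification algorithm. They ask for the optimal rate, and Corollary 2 gives it for classification, up to logarithms.

The feedback process is inspired by stochastic localization [Eld13, EMS22]. That method needs the means of Gibbs distributions, which an optimization oracle does not supply. Our analysis uses the smoothed potential of [ALST14] and an offset maximal inequality as in [LRS15]. Leeman and Manurangsi [LM25] showed that Gaussian releases suffice for nearly optimal selection from an explicit list of candidates. They do not address oracle efficiency.

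Our reduction combines three known ideas. Subsampling turns one-sided privacy into two-sided privacy [GKKMS24]. Aborting with constant probability hides failure, as in the parity learner of [KLNRS08]. Randomizing the number of repetitions helps privacy [LT19]. Linder et al. [LRSS25] and Steinke and Steinke [SS25] study privacy wrappers for real-valued black boxes, and Theorem 5(b) follows the pattern of their lower bounds.

Vietri et al. [VTBSW20] give synthetic data algorithms that tolerate arbitrary heuristics. Those algorithms enumerate $\mathcal Q$, whereas ours does not.

## 2 Preliminaries

Throughout, $0<\varepsilon\le1$ and $0<\delta,\beta\le1/2$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$, $1/\delta$, $1/\beta$ and the separator sizes. Real arithmetic and Gaussian sampling have unit cost. Norms are Euclidean, and $g,g'$ denote fresh standard Gaussian vectors.

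### 2.1 Differential Privacy Tools

Datasets $S,S'\in\mathcal X^n$ are *neighbors* if they differ in one record. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-private* if $\Pr[\mathcal A(S)\in\Omega]\le e^\varepsilon\Pr[\mathcal A(S')\in\Omega]+\delta$ for all neighbors and all events $\Omega$. We use post-processing, basic composition, and the following two facts.

**Fact 1** ([BS16]). Suppose adaptively chosen statistics of $\ell_2$-sensitivity $\Delta_i$ are released with noise $\mathcal N(0,\sigma_i^2I)$, where $\sum_i\Delta_i^2/2\sigma_i^2\le\rho$. Then the transcript is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-private.

**Fact 2** ([DR14]). The adaptive composition of $T$ algorithms, each $(\varepsilon/\sqrt{8T\ln(2/\delta)},\,\delta/2T)$-private, is $(\varepsilon,\delta)$-private.

### 2.2 Statistical Queries and Separator Sets

A query is a map $q:\mathcal X\to\{0,1\}$, and $q(S)$ is its average over $S$. An *$(\alpha,\beta)$-minimizer* for $\mathcal Q$ returns, with probability at least $1-\beta$, a query with $q(S)\le\min_{q'\in\mathcal Q}q'(S)+\alpha$. Points $e_1,\dots,e_m$ form a *separator set* if any two distinct queries in $\mathcal Q$ disagree on one of them.

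### 2.3 Oracles and Oracle Efficient Algorithms

An *exact oracle* receives points $x_i$ with real weights $w_i$ and returns a minimizer of $\sum_iw_iq(x_i)$ over $\mathcal Q$. A *certifiable heuristic* returns either such a minimizer or $\bot$. As in [NRW18], oracles keep no state between calls. An algorithm is *non-robustly private* if it is private with every exact oracle. It is *robustly private* if it is private with every certifiable heuristic.

Let $\mathcal A_{\mathcal O}$ denote $\mathcal A$ run with a heuristic $\mathcal O$, returning $\bot$ at the first failed call. Replacing the failures of $\mathcal O$ by correct answers defines an exact oracle $\mathcal O^*$. The two executions agree until a failure occurs. So for every input $Z$ and every event $\Omega\not\ni\bot$,

$$\Pr[\mathcal A_{\mathcal O}(Z)\in\Omega]\le\Pr[\mathcal A_{\mathcal O^*}(Z)\in\Omega]\le\Pr[\mathcal A_{\mathcal O}(Z)\in\Omega]+\Pr[\mathcal A_{\mathcal O}(Z)=\bot].\tag{1}$$

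## 3 Oracle Efficient Optimization

### 3.1 A Near-Optimal Algorithm with an Exact Oracle

We work in slightly greater generality. A *selection problem* consists of a set $\mathcal V\subseteq\{\pm1/\sqrt m\}^m$ with $|\mathcal V|\ge2$, and objectives $f_S:\mathcal V\to\mathbb R$ with $|f_S(q)-f_{S'}(q)|\le1$ for neighbors. Write $H=\ln|\mathcal V|$ and $f=f_S$. For a *tilt* $y\in\mathbb R^m$, let

$$\Phi(y)=\max_{q\in\mathcal V}\{\langle y,q\rangle-f(q)\},$$

and let $\mathrm{opt}(y)$ be a maximizer. We assume that we can compute $\mathrm{opt}$, evaluate $f$, and maximize a linear function over $\mathcal V$ without using $S$.

Learning is a special case. Identify $q\in\mathcal Q$ with the unit vector $(2q(e_i)-1)_{i\le m}/\sqrt m$ and put $f_S(q)=n\,q(S)$. Then $\mathrm{opt}(y)$ is one oracle call, with weight $1$ on each record and weight $-2y_i/\sqrt m$ on $e_i$.

For $v>0$, define

$$\Phi_v(y)=\mathbb E\,\Phi(y+\sqrt v g),\qquad z_v(y)=\mathbb E\,\mathrm{opt}(y+\sqrt v g),\qquad W_v(y)=\Phi_v(y)-\Phi(y).$$

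The mean $z_v(y)$ has sensitivity at most $1/\sqrt v$ in every dimension, so it is cheap to release when $v$ is large. However, it identifies a hypothesis only when its norm is close to $1$, which at first requires $v$ to be small. The algorithm therefore starts with small $v$, releases the mean, and adds it to the tilt. This increases the lead of the current winner enough to allow $v$ to double.

The *width* $W_v(y)$ measures how much competition the winner still faces at noise level $v$. We will show that its expectation stays bounded while $v$ grows geometrically.

> **Report Localized Min (RLM)**
>
> **Parameters.** Let $J$ be the least positive integer with $2^J\ge2^{19}JmH^2$. Set
> $$r=\lceil\log_2(2/\beta)\rceil,\qquad\theta=\frac{6J\sqrt{r\ln(2/\delta)}}{\varepsilon},\qquad\Lambda_j=12J\theta^22^j,$$
> $$\kappa_t=2^t\theta,\qquad v_t=2^t\theta^2,\qquad v_*=2\Lambda_{J+1},\qquad N=\lceil4v_*\ln(8rJ^2/\delta)\rceil.$$
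> Let $\hat z_v(y)$ denote the average of $N$ independent samples of $\mathrm{opt}(y+\sqrt v g)$.
>
> **Perform $r$ independent runs of the following.**
> 1. Set $y\leftarrow0$.
> 2. For each phase $j=1,\dots,J$:
>    - set $y\leftarrow y+\sqrt{\Lambda_j}\,g$;
>    - for $t=0,\dots,j-1$, set $y\leftarrow y+\kappa_t\hat z_{v_t}(y)+\sqrt{v_t}\,g$.
> 3. Set $\tilde z=\hat z_{v_*}(y)+\theta g/\sqrt{v_*}$ and $\hat q=\arg\max_{q\in\mathcal V}\langle\tilde z,q\rangle$.
> 4. Give $\hat q$ the score $f(\hat q)+\mathcal N(0,\theta^2)$.
>
> **Output** the candidate with the lowest score.

Since $\ln2\le H\le m$, we have $4\le J=O(\log2m)$. The algorithm makes $O(rJ^2N)=\tilde O(mH^2/\varepsilon^2)$ oracle calls, so it is oracle-efficient. Ties have probability zero in every call.

**Theorem 1 (Accuracy).** With probability at least $1-\beta$, the output $q$ of RLM satisfies

$$f(q)-\min f=O\!\left(\frac{H\,\log^3(2m)\,\log(2/\beta)\sqrt{\log(2/\delta)}}{\varepsilon}\right).$$

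In particular, RLM is an $(\alpha,\beta)$-minimizer for $\mathcal Q$ with $\alpha=\tilde O(\log|\mathcal Q|/\varepsilon n)$.

We use the standard bound $\mathbb E\max_q\langle g,q\rangle\le\sqrt{2H}$, valid for any $e^H$ vectors of norm at most $1$. It implies $W_v(y)\le\sqrt{2vH}$. We also need four properties of Gaussian smoothing.

**Lemma 1.** For all $y$ and all $v>0$:

(a) $\Phi_v$ is convex, $\Phi_v\ge\Phi$, and $\nabla\Phi_v=z_v$. As a function of $S$, $z_v(y)$ has sensitivity at most $1/\sqrt v$.

(b) If $v\le3\Lambda$, then $\Phi_{\Lambda+v}(y)-\Phi_\Lambda(y)\le\frac{v}{2\Lambda}W_{4\Lambda}(y)$.

(c) $\mathbb E\|\mathrm{opt}(y+\sqrt v g)-\mathrm{opt}(y)\|\le\sqrt{2\pi/v}\;W_{2v}(y)$.

(d) If $K>0$ and $\|u\|\le K$, then $\mathbb E\max_{q\in\mathcal V}\langle u+\sqrt v g,q\rangle\le K+vH/K$.

*Proof.* (a) The function $\Phi$ is convex and Lipschitz, with gradient $\mathrm{opt}$ almost everywhere. This gives the first three claims. Differentiating the Gaussian density instead gives $z_v(y)=v^{-1/2}\,\mathbb E[g\,\Phi(y+\sqrt v g)]$. Passing to a neighbor changes $\Phi$ by at most $1$ everywhere. So for every unit vector $h$, it changes $\langle h,z_v(y)\rangle$ by at most $v^{-1/2}\,\mathbb E|\langle h,g\rangle|\le v^{-1/2}$.

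(b) The function $\phi(s)=\mathbb E\,\Phi(y+sg)$ is convex and nondecreasing on $s\ge0$. Put $s_1=\sqrt\Lambda$ and $s_2=\sqrt{\Lambda+v}\le2s_1$. Then

$$\phi(s_2)-\phi(s_1)\le\frac{s_2-s_1}{s_1}\big(\phi(2s_1)-\phi(s_1)\big)\le\frac v{2\Lambda}\big(\phi(2s_1)-\phi(0)\big).$$

(c) Let $q=\mathrm{opt}(y)$ and $q'=\mathrm{opt}(y+\sqrt v g)$. At the tilt $y+\sqrt v g$, both have value at least $\Phi(y)+\sqrt v\langle g,q\rangle$. Hence

$$\Phi(y+\sqrt v g+\sqrt v g')\ge\Phi(y)+\sqrt v\langle g,q\rangle+\sqrt v\max\{\langle g',q\rangle,\langle g',q'\rangle\}.$$

Given $g$, the maximum has expectation $\|q-q'\|/\sqrt{2\pi}$. Taking expectations proves the claim.

(d) Put $\bar u=u/K$. Since $\|q\|=1$ and $\|\bar u\|\le1$, we have $\langle\bar u,q\rangle\le1-\frac12\|q-\bar u\|^2$. Therefore

$$\langle u+\sqrt v g,q\rangle\le K+\sqrt v\langle g,\bar u\rangle+X_q,\qquad X_q=\sqrt v\langle g,q-\bar u\rangle-\tfrac K2\|q-\bar u\|^2.$$

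Each $X_q$ satisfies $\mathbb E\,e^{KX_q/v}=1$. By Jensen's inequality, $\mathbb E\max_qX_q\le\frac vK\ln\sum_q\mathbb E\,e^{KX_q/v}=vH/K$. ∎

The next lemma is the core of the analysis. A phase doubles the noise level at which width is measured, yet halves the width up to an additive term. Write $K_t=\sum_{s<t}\kappa_s=(2^t-1)\theta$.

**Lemma 2.** Condition on the tilt $y$ at the start of phase $j$. Let $w=W_{4\Lambda_j}(y)$, and let $y^+$ be the tilt at the end of the phase. Then

$$\mathbb E\,\Phi(y^+)\ge\Phi(y)+K_j-\frac w2\qquad\text{and}\qquad\mathbb E\,W_{4\Lambda_{j+1}}(y^+)\le\frac w2+192J\theta H.$$

*Proof.* Put $\Lambda=\Lambda_j$ and $b=\theta w/\Lambda$. Note that $\theta K_j\le\Lambda$ and $bK_j\le w/(12J)$.

Let $y_0=y+\sqrt\Lambda g$, and let $y_1,\dots,y_j=y^+$ be the subsequent tilts. Write $z_t=z_{v_t}(y_t)$, and let $\hat z_t$ be the algorithm's estimate of it. Define

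$$u_t=\sum_{s<t}\kappa_s\hat z_s,\qquad a_t=1-\mathbb E\|z_t\|^2,\qquad D_t=\sum_{s<t}\kappa_sa_s.$$

The vector $y_t-u_t$ is $y$ plus a sum of independent Gaussians, so

$$y_t-u_t\sim\mathcal N\big(y,(\Lambda+\theta K_t)I\big).\tag{2}$$

Given $y_t$, the estimate $\hat z_t$ is an average of $N$ independent unit vectors with mean $z_t$. Thus $\mathbb E\|\hat z_t\|^2=1-(1-1/N)a_t$.

*Step 1: the potential rises.* By Lemma 1(a),

$$\mathbb E[\Phi(y_{t+1})\mid y_t,\hat z_t]=\Phi_{v_t}(y_t+\kappa_t\hat z_t)\ge\Phi(y_t)+\kappa_t\langle z_t,\hat z_t\rangle.$$

Taking expectations and summing gives, for $t\le j$,

$$\mathbb E\,\Phi(y_t)\ge\Phi_\Lambda(y)+K_t-D_t.\tag{3}$$

*Step 2: the first mean is nearly a unit vector.* Since $\mathrm{opt}(y_0)$ is a unit vector, $1-\|z_0\|^2\le2\|z_0-\mathrm{opt}(y_0)\|$. Parts (c) and (b) of Lemma 1 give

$$a_0\le\frac{2\sqrt{2\pi}}\theta\,\mathbb E\,W_{2\theta^2}(y_0)=\frac{2\sqrt{2\pi}}\theta\big(\Phi_{\Lambda+2\theta^2}(y)-\Phi_\Lambda(y)\big)\le2\sqrt{2\pi}\,b\le6b.$$

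*Step 3: so are the later means.* Fix $1\le t<j$. By convexity,

$$\Phi(y_t)\le\Phi_{v_t}(y_t)\le\Phi_{v_t}(y_t-u_t)+\langle u_t,z_t\rangle.$$

We bound the expectation of each term on the right. Since $v_t\le2\theta K_t$, (2) and Lemma 1(b) give

$$\mathbb E\,\Phi_{v_t}(y_t-u_t)=\Phi_{\Lambda+\theta K_t+v_t}(y)\le\Phi_\Lambda(y)+\tfrac32bK_t.$$

Since $\langle\hat z_s,z_t\rangle\le\frac12(\|\hat z_s\|^2+\|z_t\|^2)$,

$$\mathbb E\langle u_t,z_t\rangle\le K_t-\tfrac12(1-1/N)D_t-\tfrac12K_ta_t.$$

Comparing these bounds with (3) yields $K_ta_t\le(1+1/N)D_t+3bK_t$. Now $D_t/K_t$ is a weighted average of $a_0,\dots,a_{t-1}$, so

$$a_t\le(1+1/N)\max_{s<t}a_s+3b.$$

By induction, $a_t\le(1+1/N)^t(3t+6)b$. Since $t\le J-1$, $N\ge4J$ and $J\ge4$, this is at most $e^{1/4}(3J+3)b\le5Jb$. Hence

$$D_j\le5JbK_j\le5w/12.$$

Together with (3) and $\Phi_\Lambda\ge\Phi$, this proves the first claim.

*Step 4: the new width.* From the definition of $\Phi$,

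$$\Phi(y_j+\sqrt{8\Lambda}\,g)\le\Phi(y_j-u_j)+\max_q\langle u_j+\sqrt{8\Lambda}\,g,q\rangle.$$

Apply (2) and Lemma 1(b) to the first term. Apply Lemma 1(d), with $\|u_j\|\le K_j$, to the second. This gives

$$\mathbb E\,\Phi_{8\Lambda}(y_j)\le\Phi_\Lambda(y)+\tfrac12bK_j+K_j+8\Lambda H/K_j.$$

Subtracting (3) and using $\Lambda/K_j\le24J\theta$, we get

$$\mathbb E\,W_{8\Lambda}(y_j)\le D_j+\tfrac12bK_j+192J\theta H\le w/2+192J\theta H.$$

Since $8\Lambda=4\Lambda_{j+1}$, this is the second claim. ∎

*Proof of Theorem 1.* Consider one run. Let $Y_j$ be the tilt after phase $j$, with $Y_0=0$, and put $B=384J\theta H$. Initially $W_{4\Lambda_1}(0)\le\sqrt{8\Lambda_1H}\le B$. By Lemma 2 and induction,

$$\mathbb E\,W_{4\Lambda_{j+1}}(Y_j)\le B\quad(0\le j\le J),\qquad\mathbb E\,\Phi(Y_J)\ge\Phi(0)+\sum_{j=1}^JK_j-\frac{JB}2.\tag{4}$$

Let $q^\circ=\mathrm{opt}(Y_J)$. We show that $q^\circ$ is nearly optimal, and then that line 3 recovers it.

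Write $Y_j-Y_{j-1}=U_j+G_j$. Here $U_j$ is the sum of the terms $\kappa_t\hat z_t$ in phase $j$, and $G_j$ is the Gaussian noise added to the tilt in that phase. Then $\|U_j\|\le K_j$, the coordinates of $G_j$ have variance at most $2\Lambda_j$, and $G_{j+1}$ is independent of $U_j$. Pair each $U_j$ with $G_{j+1}$ and apply Lemma 1(d):

$$\begin{aligned}\mathbb E\langle Y_J,q^\circ\rangle&\le\mathbb E\max_q\langle G_1,q\rangle+\sum_{j=1}^{J-1}\mathbb E\max_q\langle U_j+G_{j+1},q\rangle+K_J\\&\le\sqrt{4\Lambda_1H}+\sum_{j=1}^{J-1}\frac{4\Lambda_jH}{K_j}+\sum_{j=1}^JK_j\;\le\;\frac{JB}4+\sum_{j=1}^JK_j.\end{aligned}$$

We have $f(q^\circ)=\langle Y_J,q^\circ\rangle-\Phi(Y_J)$ and $\min f=-\Phi(0)$. So (4) gives $\mathbb Ef(q^\circ)-\min f\le JB$. By Markov's inequality, $f(q^\circ)\le\min f+4JB$ with probability at least $3/4$.

For $q\ne q^\circ$ let $h_q=(q-q^\circ)/\|q-q^\circ\|$, and let $h_{q^\circ}=0$. If $\hat q\ne q^\circ$, then $\langle\tilde z,\hat q-q^\circ\rangle\ge0$, and therefore

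$$\langle\tilde z-q^\circ,h_{\hat q}\rangle\ge\tfrac12\|\hat q-q^\circ\|\ge1/\sqrt m.$$

On the other hand, $2v_*=4\Lambda_{J+1}$, so Lemma 1(c) and (4) give

$$\mathbb E\max_q\langle\tilde z-q^\circ,h_q\rangle\le\mathbb E\|\hat z_{v_*}(Y_J)-q^\circ\|+\frac{\theta\sqrt{2H}}{\sqrt{v_*}}\le\frac{\sqrt{2\pi}B+\theta\sqrt{2H}}{\sqrt{v_*}}\le\frac{3B}{\sqrt{v_*}}.$$

The maximum is nonnegative. By Markov's inequality and the choice of $J$,

$$\Pr[\hat q\ne q^\circ]\le3B\sqrt{m/v_*}=\sqrt{27648\,JmH^2/2^J}\le1/4.$$

Thus each run has $f(\hat q)\le\min f+4JB$ with probability at least $1/2$, and some run does so with probability at least $1-\beta/2$. With probability at least $1-\beta/2$, every score is within $\theta\sqrt{2\ln(4r/\beta)}$ of its true value. When both events hold, the excess value of the output is at most $1536J^2\theta H+2\theta\sqrt{2\ln(4r/\beta)}$. Substituting $\theta$, $J$ and $r$ completes the proof. ∎

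**Theorem 2 (Privacy).** With any exact oracle, RLM is $(\varepsilon,\delta)$-private.

*Proof.* Consider an idealized algorithm that replaces $\hat z_v(y)$ by $z_v(y)$ whenever the two are more than $1/\sqrt v$ apart. Fix all the Gaussian vectors used inside the estimates. By Lemma 1(a), each estimate is now a deterministic function of $(S,y)$ with sensitivity at most $3/\sqrt v$.

A run accesses $S$ only through $J(J+1)/2+2\le J^2$ Gaussian releases. In line 2, the ratio of sensitivity to standard deviation is at most $3\kappa_t/v_t=3/\theta$. In lines 3 and 4 it is at most $3/\theta$ and $1/\theta$. Fact 1 applies with

$$\rho=\frac{9rJ^2}{2\theta^2}=\frac{\varepsilon^2}{8\ln(2/\delta)},$$

and shows that the idealized algorithm is $(\varepsilon,\delta/2)$-private. Averaging over the fixed vectors preserves this guarantee.

It remains to compare the two algorithms. An average of $N$ independent unit vectors has expected distance at most $1/\sqrt N$ from its mean. By McDiarmid's inequality, the distance exceeds $(1+\sqrt{2\lambda})/\sqrt N$ with probability at most $e^{-\lambda}$. Take $\lambda=\ln(8rJ^2/\delta)\ge3$. Then the threshold is at most $2\sqrt{\lambda/N}\le1/\sqrt{v_*}$.

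There are at most $rJ^2$ estimates, all with $v\le v_*$. So on every dataset the two algorithms are within total variation distance $\delta/8$. Finally, $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$. ∎

**Corollary 1 (Pure privacy).** With an exact oracle, there is an oracle-efficient $(\varepsilon,0)$-private $(\alpha,\beta)$-minimizer with $\alpha=\tilde O(\sqrt m\log|\mathcal Q|/\varepsilon n)$.

*Proof.* We use the standard mixing argument. With probability $\beta/2$, draw a uniform $s\in\{\pm1\}^m$ and output a maximizer of $\langle s,q\rangle$. Otherwise run RLM with parameters $(\varepsilon/2,\delta,\beta/2)$, where $\delta=\varepsilon\beta2^{-m}/4$. On every dataset, each $q$ is output with probability at least $\beta2^{-m}/2=2\delta/\varepsilon$. So its probabilities on neighbors have ratio at most $e^{\varepsilon/2}+\varepsilon/2\le e^\varepsilon$. Theorem 1 gives the error. ∎

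Because the dependence on $m$ is logarithmic, public data can replace the separator set at little cost.

**Corollary 2 (Public data).** Let $\mathcal C$ be a class of binary classifiers with VC dimension $d$ and an exact oracle. Suppose we have $m=O((d\log(1/\alpha)+\log(1/\beta))/\alpha)$ public unlabeled samples from the data distribution. Then $\mathcal C$ has an oracle-efficient, proper, $(\varepsilon,\delta)$-private agnostic learner with excess error $O(\alpha)$ and failure probability $\beta$, using $\tilde O(d/\alpha^2+d/\alpha\varepsilon)$ private samples.

*Proof.* Let $\mathcal V$ be the set of label patterns of $\mathcal C$ on the public points. Sauer's lemma gives $H=O(d\log m)$. Let $f_S(q)$ be the least number of mistakes on $S$ among classifiers with pattern $q$. This has sensitivity $1$. One oracle call computes $\mathrm{opt}(y)$, and one call with large weights on the public points evaluates $f_S(q)$.

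Select a pattern with RLM, unless there is only one. Then output a classifier with that pattern, found by an oracle call on the public points alone. This last step is post-processing.

By the $\alpha$-net theorem, with high probability any two classifiers with the same pattern disagree on at most an $\alpha$ fraction of the distribution. Theorem 1 and uniform convergence complete the proof. ∎

Up to logarithms, this is the sample complexity of the inefficient learner of [ABM19].

### 3.2 An Optimal Reduction to Robust Privacy

The privacy of RLM depends on the oracle answering every call. The following reduction removes that dependence from any algorithm. A *$k$-subsample* of an index set $R$ is the list of records at $k$ distinct, uniformly random indices of $R$, in random order.

> **Pooled Audit**
>
> **Given** an algorithm $\mathcal A$ on $k$ records and a certifiable heuristic $\mathcal O$. Set $\ell=\lceil4\ln(1/\beta)\rceil$, $p=\varepsilon/(7\ell)$ and $L=\lceil\varepsilon/\delta\rceil$.
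>
> **Perform $\ell$ independent trials of the following.**
> 1. With probability $1/2$, return $\bot$.
> 2. Put each index of $[n]$ in a pool $R$ independently with probability $p$. If $|R|<2k$, return $\bot$.
> 3. Draw $I$ uniformly from $\{0,\dots,L-1\}$. Run $\mathcal A_{\mathcal O}$ on $I+1$ independent $k$-subsamples of $R$.
> 4. If any run fails, return $\bot$. Otherwise return the result of the last run.
>
> **Output** the first trial result other than $\bot$, or $\bot$ if there is none.

#### 3.2.1 Intuition and Proof Outline

PRSMA compares the behavior of $\mathcal A$ on disjoint blocks of data, which is why it needs a very small privacy parameter. We only compare a pool with the same pool plus one record.

Adding a record can raise the failure rate arbitrarily. But it cannot lower the rate by more than half, since at least half of the subsamples omit the new record. The random length of the audit makes the probability of passing a slowly varying function of the failure rate. It follows that adding a record raises the probability of any set of outputs by at most a constant factor, up to a small additive term.

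This one-sided bound is enough. The record is absent from the pool with probability $1-p$, which supplies the bound in the other direction.

#### 3.2.2 The Main Theorem

**Theorem 3.** Let $\mathcal A$ be a non-robustly $(1,\delta)$-private algorithm on $k$ records, and suppose that

$$p(n-1)\ge\max\{4k,\;8\ln(1/\delta)\}.$$

Then Pooled Audit is robustly $(\varepsilon,\delta)$-private, and it makes at most $\ell\lceil\varepsilon/\delta\rceil$ runs of $\mathcal A_{\mathcal O}$.

If $\mathcal A_{\mathcal O}$ never fails on subsamples of $S$, the output is $\bot$ with probability at most $\beta$. Conditioned on not being $\bot$, it is distributed as the result of $\mathcal A$ on a $k$-subsample of $S$.

*Proof.* We first analyze one trial. Fix neighbors $S,S'$ that differ at index $i$, and an event $\Omega\not\ni\bot$. For a pool $R$ with $|R|\ge2k$, let $Z$ be a $k$-subsample of $R$ with records taken from $S$. Define

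$$F(R)=\Pr[\mathcal A_{\mathcal O}(Z)=\bot],\qquad\nu(R)=\Pr[\mathcal A_{\mathcal O}(Z)\in\Omega],\qquad\mu(R)=\Pr[\mathcal A_{\mathcal O^*}(Z)\in\Omega].$$

By (1), $\nu\le\mu\le\nu+F$. Given $R$, lines 3 and 4 return an element of $\Omega$ with probability

$$h(R)=\psi(F(R))\,\nu(R),\qquad\text{where }\psi(x)=\frac1L\sum_{s=0}^{L-1}(1-x)^s.$$

Put $h(R)=0$ when $|R|<2k$. On $[0,1]$, the function $\psi$ is nonincreasing and at most $1$. The function $x\psi(x)=(1-(1-x)^L)/L$ is nondecreasing and at most $1/L$. In particular, $\psi(x/2)\le2\psi(x)$.

Suppose $i\notin R$ and $|R|\ge2k$, and write $R^+=R\cup\{i\}$. A subsample of $R^+$ omits $i$ with probability at least $1/2$, and it is then a uniform subsample of $R$. So $F(R^+)\ge F(R)/2$, which gives

$$\psi(F(R^+))\le2\psi(F(R)).$$

If a subsample of $R^+$ contains $i$, replace $i$ by a uniformly random unused index of $R$. This couples subsamples of $R^+$ and $R$ so that they differ in at most one record. Privacy of $\mathcal A_{\mathcal O^*}$ then gives $\mu(R^+)\le e\,\mu(R)+\delta$. Combining these inequalities,

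$$h(R^+)\le\psi(F(R^+))\big(e\,\mu(R)+\delta\big)\le2e\,\psi(F(R))\big(\nu(R)+F(R)\big)+\delta\le2e\,h(R)+\frac{2e}L+\delta.$$

Now let $R$ be the random pool restricted to $[n]\setminus\{i\}$. Put $a=\mathbb E\,h(R)$, which is the same for $S$ and $S'$. By the Chernoff bound, $\Pr[|R|<2k]\le e^{-p(n-1)/8}\le\delta$. Therefore

$$\mathbb E\,h(R^+)\le2ea+\eta,\qquad\text{where }\eta=2e/L+2\delta.$$

Let $P_S$ be the law of one trial on $S$. Then

$$P_S(\Omega)\le\tfrac12\big((1-p)a+p(2ea+\eta)\big),\qquad P_{S'}(\Omega)\ge\tfrac12(1-p)a.$$

Since $p\le1/7$, we have $2e/(1-p)\le7$. Hence $P_S(\Omega)\le(1+7p)P_{S'}(\Omega)+p\eta/2$.

The probabilities $P_S(\bot)$ and $P_{S'}(\bot)$ are at least $1/2$ and differ by at most $p/2$, so their ratio is at most $1+p$. Thus one trial is $(7p,p\eta/2)$-private. By basic composition, the $\ell$ trials are $(\varepsilon,\varepsilon\eta/14)$-private, and $\varepsilon\eta/14\le(2e+2)\delta/14\le\delta$.

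If no run can fail, each trial succeeds with probability at least $(1-\delta)/2\ge1/4$. All trials then return $\bot$ with probability at most $(3/4)^\ell\le\beta$. Success depends only on the coins and the pool sizes, so by symmetry the reported run uses a uniform $k$-subsample of $S$. ∎

**Corollary 3 (Robust learning).** Every class with a separator set of size $m$ has a robustly $(\varepsilon,\delta)$-private learner that runs in time $\mathrm{poly}(n,m,1/\delta,\log(1/\beta))$, given the oracle. When the heuristic does not fail, it is an $(\alpha,\beta)$-minimizer with

$$\alpha=O\!\left(\sqrt{\frac{\log(|\mathcal Q|/\beta)\log(1/\beta)}{\varepsilon n}}\right)+\tilde O\!\left(\frac{\log|\mathcal Q|}{\varepsilon n}\right).$$

*Proof.* Apply Theorem 3 to RLM with privacy $(1,\delta)$, using failure probability $\beta/3$ in each. Take $k=\lfloor p(n-1)/4\rfloor=\Theta(\varepsilon n/\log(1/\beta))$. If $p(n-1)<8\ln(1/\delta)$, the claimed bound is trivial and we output a fixed query.

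Otherwise, Theorem 1 gives error $\tilde O(\log|\mathcal Q|/k)$ on the subsample. By Hoeffding's inequality for sampling without replacement, with probability at least $1-\beta/3$ every query has the same value on the subsample and on $S$ up to $O(\sqrt{\log(|\mathcal Q|/\beta)/k})$. ∎

## 4 Oracle-Efficient Private Synthetic Data Generation

Identify records that agree on all queries. The *dual class* consists of the maps $q\mapsto q(x)$ for $x\in\mathcal X$. Suppose $\mathcal Q$ and its dual have separator sets of sizes $m_1$ and $m_2$, and that we have an oracle for each.

**Theorem 4.** There is a robustly $(\varepsilon,\delta)$-private algorithm that runs in time $\mathrm{poly}(n,m_1,m_2,1/\delta,\log(1/\beta))$, given the oracles, with the following guarantee. When the oracles answer correctly, with probability at least $1-\beta$ it outputs a dataset $\hat S$ such that

$$\max_{q\in\mathcal Q}|q(S)-q(\hat S)|=\tilde O\!\left(\frac{(m_2\log|\mathcal X|)^{1/4}\sqrt{\log|\mathcal Q|}}{\sqrt{\varepsilon n}}\right).$$

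For conjunctions on $\{0,1\}^d$ we have $m_1=m_2=d$, and the bound is $\tilde O(d/\sqrt{\varepsilon n})$.

Like [NRW18], we solve the query release game of [HRU13]. The data player follows the perturbed leader [KV05] with Gaussian noise. Regret bounds of the following kind are known [BS25, Haz], and we include a proof for completeness.

Use the dual separator set to embed $\mathcal X$ in $\{\pm1/\sqrt{m_2}\}^{m_2}$. Given losses $c_1,\dots,c_T:\mathcal X\to[0,1]$, let $\Phi^t$ and $\mathrm{opt}^t$ correspond to the objective $c_1+\dots+c_t$. Let $p_t$ be the law of $\mathrm{opt}^{t-1}(\sqrt\Lambda g)$, where $\Lambda=m_2T$. We write $c(p)$ for the mean of $c$ under $p$.

**Lemma 3.** For every loss sequence, $\sum_tc_t(p_t)-\min_x\sum_tc_t(x)\le6\sqrt{m_2T\ln|\mathcal X|}$.

*Proof.* Put $H=\ln|\mathcal X|$, $y=\sqrt\Lambda g$ and $x_t=\mathrm{opt}^t(y)$. Then $c_t(x_t)\le\Phi^{t-1}(y)-\Phi^t(y)$. Summing and taking expectations,

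$$\mathbb E\sum_tc_t(x_t)\le\sqrt{2\Lambda H}+\min_x\sum_tc_t(x).$$

Suppose $x_t\ne x_{t-1}$. Then $x_t$ comes within $1$ of the maximum defining $\Phi^{t-1}(y)$, and $\|x_t-x_{t-1}\|\ge2/\sqrt{m_2}$. Let $W$ be the width for $\Phi^{t-1}$ and let $\gamma\sim\mathcal N(0,1)$. Comparing these two candidates gives

$$W_{m_2}(y)\ge\mathbb E_{g'}\big(\sqrt{m_2}\langle g',x_t-x_{t-1}\rangle-1\big)_+\ge\mathbb E(2\gamma-1)_+\ge1/3.$$

By Lemma 1(b), $\mathbb E\,W_{m_2}(y)\le\frac{m_2}{2\Lambda}\sqrt{8\Lambda H}$. Hence $\Pr[x_t\ne x_{t-1}]\le3m_2\sqrt{2H/\Lambda}$. The regret is at most $\sqrt{2\Lambda H}+3Tm_2\sqrt{2H/\Lambda}=4\sqrt{2m_2TH}$. ∎

*Proof of Theorem 4.* We first give a non-robust algorithm. In each round $t=1,\dots,T$:

1. Draw a dataset $\hat S_t$ of $O(n^2\log(T|\mathcal Q|/\beta))$ independent samples from $p_t$, using the dual oracle.
2. Use RLM to choose $(\sigma_t,q_t)\in\{\pm1\}\times\mathcal Q$ approximately minimizing $-n\sigma\,(q(S)-q(\hat S_t))$. Take the privacy parameters from Fact 2 and failure probability $\beta/2T$.
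3. Set $c_t(x)=(1+\sigma_t)/2-\sigma_tq_t(x)$.

The output $\hat S$ is the concatenation of the $\hat S_t$.

Line 2 is a selection problem in dimension $m_1+1$, with $\sigma$ as the extra coordinate. Computing $\mathrm{opt}$ takes one oracle call for each sign. Only this line uses $S$, so the algorithm is non-robustly $(\varepsilon,\delta)$-private.

With probability at least $1-\beta$, two things hold in every round. First, $\hat S_t$ agrees with $p_t$ on all queries up to $1/n$. Second, the selection has normalized error at most $\alpha_0=\tilde O(\sqrt T\log|\mathcal Q|/\varepsilon n)$. In that case

$$\max_q|q(S)-q(\hat S_t)|\le\sigma_t\big(q_t(S)-q_t(\hat S_t)\big)+\alpha_0\le c_t(p_t)-c_t(S)+\alpha_0+1/n.$$

Lemma 3 holds for every sequence, and so for the realized one. Averaging over $t$ and using $\sum_tc_t(S)\ge\min_x\sum_tc_t(x)$, the error of $\hat S$ is at most

$$6\sqrt{m_2\ln|\mathcal X|/T}+\alpha_0+1/n.$$

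Taking $T=\lceil\varepsilon n\sqrt{m_2\ln|\mathcal X|}/\ln|\mathcal Q|\rceil$ gives the stated bound whenever that bound is nontrivial.

For robustness, apply Theorem 3 to this algorithm with privacy $(1,\delta)$ and $k=\Theta(\varepsilon n/\log(1/\beta))$ records, as in Corollary 3. The error bound depends on the product of the privacy parameter and the sample size, so it changes only by logarithmic factors. The sampling error $O(\sqrt{\log(|\mathcal Q|/\beta)/k})$ is absorbed in the bound. ∎

## 5 A Barrier

Theorem 3 still subsamples the data, and its running time is still linear in $1/\delta$. We show that reductions of this kind cannot avoid either cost.

Call $\mathcal B$ a *censoring* of $\mathcal A$ if $\Pr[\mathcal B(Z)\in\Omega]\le\Pr[\mathcal A(Z)\in\Omega]$ for all $Z$ and all $\Omega\not\ni\bot$. This is the only property of $\mathcal A_{\mathcal O}$ used in Theorem 3. A *$(k,M)$-wrapper* is an algorithm with sampling access to $\mathcal B$ such that:

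1. It makes at most $M$ adaptive calls, each on $k$ distinct records of $S$, and outputs $\bot$ or one of the answers.
2. It is $(\varepsilon,\delta)$-private whenever $\mathcal B$ is a censoring of a $(1,0)$-private algorithm with finite range.
3. If $\mathcal B$ never fails on subsamples of $S$, it outputs $\bot$ with probability at most $1/2$.

**Theorem 5.** Suppose $|\mathcal X|\ge2n$. Every $(k,M)$-wrapper satisfies:

(a) $M\ge k/(16\delta n)$.

(b) $M\ge\frac14e^{t(k/n-\varepsilon)}$, where $t=\lfloor\varepsilon^{-1}\ln(\varepsilon/4\delta)\rfloor$, provided $1\le t\le n$.

*Proof.* Let $\mathcal A$ ignore its input and return a uniform element of a set $\mathcal Y$ of size $2M^2$. Let $S$ consist of distinct records $x_1,\dots,x_n$.

(a) Choose $i\in[n]$ uniformly. Form $\Omega$ by including each element of $\mathcal Y$ independently with probability $1/(2M)$. Let $\mathcal B_{i,\Omega}$ run $\mathcal A$, but fail when the answer lies in $\Omega$ and the input omits $x_i$.

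Run the wrapper on $S$ with the uncensored $\mathcal A$. This execution is independent of $(i,\Omega)$. With probability at least $1/4$, all answers are distinct and one of them is output. Given such an execution, the corresponding call contains $x_i$ with probability $k/n$. Independently, the output is the only answer in $\Omega$ with probability at least $\frac1{2M}(1-\frac1{2M})^{M-1}\ge\frac1{4M}$.

When all of this happens, the execution with $\mathcal B_{i,\Omega}$ is identical. So for some fixed $(i,\Omega)$, the wrapper with $\mathcal B_{i,\Omega}$ outputs an element of $\Omega$ with probability at least $k/(16nM)$. If $x_i$ is replaced by a new record, this probability becomes $0$. Hence $k/(16nM)\le\delta$.

(b) For a set $P$ of $t$ records of $S$, let $\mathcal B_P$ run $\mathcal A$ but fail on every input that meets $P$. Let $\pi_P$ be the probability that the wrapper with $\mathcal B_P$ does not output $\bot$ on $S$. Replacing $P$ by new records removes all failures. Group privacy then gives $1/2\le e^{t\varepsilon}(\pi_P+\delta/\varepsilon)$, so $\pi_P\ge e^{-t\varepsilon}/4$.

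Now choose $P$ uniformly, and consider the calls the wrapper would make if every answer were $\bot$. These are independent of $P$, and the wrapper outputs $\bot$ unless one of them avoids $P$. Each avoids $P$ with probability $\binom{n-k}t/\binom nt\le e^{-tk/n}$. Hence $\mathbb E\,\pi_P\le Me^{-tk/n}$, and the claim follows. ∎

Suppose $\delta\le\varepsilon/30$ and $t\le n$. By (b), a wrapper that makes $\mathrm{poly}(\varepsilon/\delta)$ calls must have $k=O(\varepsilon n)$. By (a), a wrapper with $k=\Theta(\varepsilon n)$ needs $\Omega(\varepsilon/\delta)$ calls. For constant $\beta$, Theorem 3 meets both bounds.

## 6 Conclusion and Open Questions

For classes with polynomial-size separator sets, an exact optimization oracle achieves the error of the exponential mechanism up to logarithmic factors, under approximate privacy. Tolerating certified failures then costs no more accuracy than amplification by subsampling. Several questions remain.

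- Can the factor $\sqrt m$ be removed under pure privacy?
- Theorem 5 constrains only wrappers. Can a learner that uses the oracle directly match Corollary 3 in time polylogarithmic in $1/\delta$, or with a heuristic that is not certifiable?
- Can the factor $m_2^{1/4}$ be removed from Theorem 4? Oracle-efficient regret $\tilde O(\sqrt{T\log|\mathcal X|})$ would suffice, but our analysis of RLM does not give a regret bound.

The broadest question of [NRW18], whether every privately learnable class has an oracle-efficient private learner, is not addressed here.

## Appendix A: RSPM with Gaussian Perturbations

Consider the parities $q_a(x)=\langle a,x\rangle\bmod2$ on $\{0,1\}^m$, with the standard basis as separator set. Gaussian RSPM outputs the $a\in\{0,1\}^m$ that minimizes $n\,q_a(S)+\langle\eta,a\rangle$, where $\eta\sim\mathcal N(0,\sigma^2I)$.

**Proposition 1.** Let $m\ge6$. If this algorithm is $(1,1/4)$-private, then $\sigma\ge m/5$. In that case, for $n\ge m^2/5$, its expected error on some dataset is $\Omega(m^2/n)$.

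*Proof.* On the all-zero dataset the output is uniform, so it has odd weight with probability $1/2$. Replace one record by the all-ones vector. Every $a$ of odd weight now pays an extra $1$. Flipping coordinate $j$ of such an $a$ improves it whenever $|\eta_j|<1$.

So the output has odd weight with probability at most $e^{-m\tau}$, where $\tau=\Pr[|\eta_1|<1]\ge0.48\min\{1,1/\sigma\}$. Privacy requires $1/2\le e^{1-m\tau}+1/4$, that is, $m\tau\le\ln(4e)<2.4$. This forces $\sigma\ge m/5$.

Now take $\lfloor m/5\rfloor$ copies of each basis vector, padded with zero records. The optimal value is $0$. Each $a_j$ equals $1$ with probability at least $\Pr[\eta_j<-\sigma]>0.15$, and each such coordinate adds $\lfloor m/5\rfloor/n$ to the error. ∎

The arXiv version of [NRW18] takes $\sigma=3.5\sqrt{m\ln(1/\delta)}/\varepsilon$, which is below $m/5$ for large $m$. Its proof discards the noise vectors with a large projection on one direction, and treats that direction as fixed. In fact the direction depends on the output, and hence on the noise. The Laplace version of RSPM is not affected by this example, and none of our results uses either version.
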